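# Linear Feedback with Memory Matches Nonlinear Feedback under Time-Varying Actuator Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** System level formulations of robust model predictive control (MPC) optimize over affine controllers with memory. Under time-varying model uncertainty, static linear feedback is known to be much weaker than nonlinear feedback. This paper shows that memory closes the gap for a large class of plants. We consider continuous-time linear plants with measured state, whose uncertainty may vary arbitrarily fast in a compact convex set. If only the input matrix is uncertain, a linear periodic controller with sufficiently fast sampling attains every decay rate below the optimum over all nonlinear controllers, including gain-scheduled ones. If such a plant is exponentially stabilizable and has no additive disturbance, the controller can also enforce state constraints on almost the entire maximal robust control invariant set, with the input constraints met on average over each period. The decay-rate result extends to uncertain state matrices if the map from the input to the signals read by the uncertainty is right invertible. Counterexamples show that neither time variation of the controller nor right invertibility can be dropped. Our starting point is the terminal condition of filter-based system level tube-MPC, which we show to yield a time-invariant linear controller for the Blanchini–Megretski oscillator at every uncertainty level.

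## 1 Introduction

Robust MPC based on disturbance feedback [3] or system level synthesis [4] optimizes over inputs that are affine in the past states. For time-varying model uncertainty, there is reason to expect that this restriction is costly. Petersen [5] found a plant that is quadratically stabilizable by nonlinear, but not by linear, static feedback. Blanchini and Megretski [6] removed the restriction to quadratic Lyapunov functions: an oscillator with an uncertain input direction is stabilizable by nonlinear feedback for every uncertainty bound, but not by a static gain once the bound is large. Nonconservative designs therefore use nonlinear laws [7, 8], or linear laws scheduled on current or past parameter values [8, 9]. If nonlinear laws are allowed, memory is unnecessary [10]. For system level methods the converse question matters: can memory replace nonlinearity?

Answers are known for other uncertainty models. Nonlinear state feedback does not help against uncertainty described by integral quadratic constraints [11], and time-varying linear feedback does not help against unstructured time-varying dynamics [12]. For constant or rate-bounded parameters, linear periodic controllers can be very effective [13, 14]. Recent work on constant parameters shows both benefits and limits of time-invariant linear dynamics [15, 16]. We are not aware of a corresponding result for parameters that vary arbitrarily fast. The present work starts from filter-based system level tube-MPC (SLTMPC), introduced in [2] and made recursively feasible by Sieber, Didier and Zeilinger [1]. Its terminal controller is linear and dynamic, and it turns out to overcome the obstruction of [6].

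*Contributions:* We prove four results.

(i) The terminal condition of [1] yields a linear time-invariant (LTI) controller for the oscillator at every uncertainty bound. When the sampling period divides the half-period of the oscillation, the condition is feasible exactly when the sampled plant is stabilizable at all (Theorem 1).

(ii) For every compact convex uncertainty in the input matrix of a continuous-time plant, linear periodic feedback approaches the optimal nonlinear decay rate. For stabilizable plants without additive disturbances, it also approaches the maximal invariant set, with input constraints imposed on period averages (Theorem 2).

(iii) The decay-rate result holds for uncertain state matrices under a right invertibility assumption (Theorem 3).

(iv) Result (ii) fails for LTI controllers. Without right invertibility, result (iii) fails even for time-varying affine controllers of infinite order (Theorems 4 and 5).

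Results (ii) and (iii) concern what linear controllers can achieve. They give no polynomial bound on the controller order, and they do not assert that the convex constraints of [1] find the controller.

Section 2 states the problem and Section 3 treats the oscillator. Section 4 constructs the periodic controller, Section 5 extends it to uncertain state matrices, and Section 6 gives the counterexamples. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation & Definitions

We write $\oplus$ for the Minkowski sum, $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $\mathbb B$ for the Euclidean unit ball. A compact convex set $\mathcal K$ has support function $h_{\mathcal K}(p)=\max_{x\in\mathcal K}p^\top x$. If $0\in\operatorname{int}\mathcal K$, its gauge is $|x|_{\mathcal K}=\min\{s\ge0: x\in s\mathcal K\}$.

A full-dimensional polytope in $\mathbb R^n$ is *simple* if each vertex lies on exactly $n$ facets. Each vertex then has $n$ neighbors, and the edges leading to them form a basis that generates the tangent cone. Simple polytopes are dense among convex bodies in the Hausdorff distance, since a generic shift of the facets makes a polytope simple. The letter $c$ denotes constants whose value may change between occurrences.

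### 2.2 Problem Formulation

We consider

$$
\dot x=Ax+Bu+\Delta(t)y+w,\qquad y=Cx+Du, \tag{1}
$$

with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The uncertainty $\Delta(\cdot)$ is any measurable function with values in a compact convex set $\mathcal D$, and $y$ collects the signals it reads. An Euler step gives a model of the form used in [1], with $[\Delta_A\ \Delta_B]$ proportional to $\Delta[C\ D]$. The constraint sets $\mathcal X$ and $\mathcal U$ are compact and convex, and the origin is an interior point of both.

We compare against the following class of controllers.

**Definition 1 (Policy).** A *policy* assigns an input to every piecewise constant $\Delta(\cdot)$, in such a way that signals agreeing on $[0,t)$ receive inputs agreeing almost everywhere on $[0,t)$. Let $w=0$.

- A rate $\alpha>0$ is *achievable* if there is $c$ such that every $x(0)$ admits a policy with $\|x(t)\|+\|u(t)\|\le ce^{-\alpha t}\|x(0)\|$ for all $\Delta(\cdot)$.
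- For $\alpha\ge0$, the set $\mathcal C_\alpha$ consists of all $x(0)$ that admit a policy with $e^{\alpha t}x(t)\in\mathcal X$ and $e^{\alpha t}u(t)\in\mathcal U$ for all $t\ge0$ and all $\Delta(\cdot)$.

Every nonlinear, dynamic or time-varying feedback with unique closed-loop solutions defines a policy. A policy may even use the current value of $\Delta$. The set $\mathcal C_0$ is the maximal robust control invariant set: outside it, no controller can guarantee the constraints.

The controllers we construct measure only $x$. They are linear, have a finite-dimensional state $\zeta$, and may use periodic coefficients and periodic sampling.

**Definition 2 ($\beta$-stabilizing controller).** A controller is *$\beta$-stabilizing* if there is $c$ such that, for all initial states, all measurable $\Delta(\cdot)$ and all locally integrable $w$,

$$
\|x(t)\|+\|u(t)\|+\|\zeta(t)\|\le ce^{-\beta t}\big(\|x(0)\|+\|\zeta(0)\|\big)+c\int_0^te^{-\beta(t-s)}\|w(s)\|\,ds. \tag{2}
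$$

For $\beta>0$, this implies input-to-state stability with respect to $w$.

**Problem 1.** Given an achievable rate $\alpha$ and $\beta\in(0,\alpha)$, find a linear $\beta$-stabilizing controller. If possible, enforce the constraints on almost all of $\mathcal C_\alpha$ or $\mathcal C_0$.

## 3 Filter-based Terminal Controllers

We first isolate the stability certificate contained in [1]. Consider a discrete-time plant with vertices $(A^d,B^d)$, and let $\bar{\mathcal W}=-\bar{\mathcal W}$ be a full-dimensional polytope. We seek matrices $\Phi_k,U_k$ and a number $\gamma\in(0,1)$ with $\Phi_0=I$, $\Phi_N=0$ and

$$
\bigoplus_{k=0}^{N-1}\Psi^d_k\bar{\mathcal W}\subseteq\gamma\bar{\mathcal W}\quad\text{for all }d,\qquad \Psi_k^d:=A^d\Phi_k+B^dU_k-\Phi_{k+1}. \tag{3}
$$

This is the terminal condition of [1, Section 4], with the nominal terminal set scaled to zero and with room for a small additive disturbance. In the notation of [1], one sets $\Phi^e_{N,j}=\Phi_{N-1-j}$, $\Phi^\nu_{N,j}=U_{N-1-j}$ and $\Gamma=0$, absorbs $\sigma_N$ into $\bar{\mathcal W}$, and eliminates the filter $\boldsymbol\Xi$. The associated controller has states $\zeta_1,\dots,\zeta_{N-1}$ and output

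$$
u=\sum_{k=0}^{N-1}U_k\zeta_k,\qquad \zeta_0:=x-\sum_{k=1}^{N-1}\Phi_k\zeta_k. \tag{4}
$$

**Lemma 1.** *Let (3) hold. Then (4) with $\zeta_k^+=\zeta_{k-1}$ robustly exponentially stabilizes the discrete-time plant. If the $(A^d,B^d)$ are Euler discretizations with step $\tau$, then (4) with $\tau\dot\zeta_k=\zeta_{k-1}-\zeta_k$ robustly exponentially stabilizes the continuous-time plant.*

*Proof.* Let $\Psi_k$ be the convex combination of the $\Psi_k^d$ given by the current uncertainty. For $\zeta=(\zeta_0,\dots,\zeta_{N-1})$, put $F\zeta=(\sum_k\Psi_k\zeta_k,\zeta_0,\dots,\zeta_{N-2})$. Substituting $x=\sum_k\Phi_k\zeta_k$ into the dynamics gives $\zeta^+=F\zeta$ in discrete time and $\tau\dot\zeta=-\zeta+F\zeta$ in continuous time.

Let $\mu=\gamma^{1/N}$. By (3), $F$ has norm at most $\mu$ with respect to the norm $\max_k\mu^k|\zeta_k|_{\bar{\mathcal W}}$. This norm therefore contracts by the factor $\mu$ per step, or decays at rate $(1-\mu)/\tau$, respectively. ∎

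We apply (3) to an oscillator with uncertain input direction, as in [6]. Identifying $\mathbb R^2$ with $\mathbb C$, it reads

$$
\dot x=\mathrm ix+(1+\mathrm i\delta(t))u,\qquad u\in\mathbb R,\quad|\delta(t)|\le\rho, \tag{5}
$$

where $\rho>0$. Up to a constant scaling of the state or the input, its discretizations have the form

$$
x^+=\omega x+(1+\mathrm i\delta)u. \tag{6}
$$

An Euler step gives $\omega=1+\mathrm i\tau$. Exact sampling, with $u$ and $\delta$ held between samples, gives $\omega=e^{\mathrm i\tau}$. Put $b_\pm=1\pm\mathrm i\rho$ and $\mathcal R=\operatorname{co}\{\pm\omega^{-k}:1\le k\le N\}$.

**Lemma 2.** *If both points $1-sb_\pm$ lie in $\operatorname{int}\mathcal R$ for some $s>0$, then (3) is feasible for (6) with a rectangle $\bar{\mathcal W}$.*

*Proof.* Choose real numbers $\psi_k^\pm$ with

$$
\sum_{k=0}^{N-1}\psi_k^\pm\omega^{-k-1}=1-sb_\pm,\qquad\sum_{k=0}^{N-1}|\psi_k^\pm|<1.
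$$

Define

$$
\phi_0=\mathrm i,\qquad \phi_{k+1}=\omega\phi_k+\frac{b_-\psi_k^+-b_+\psi_k^-}{2\rho},\qquad \nu_k=\frac{\psi_k^+-\psi_k^-}{2\rho}.
$$

Since $b_+-b_-=2\mathrm i\rho$, we have $\omega\phi_k+b_\pm\nu_k-\phi_{k+1}=\mathrm i\psi_k^\pm$ and

$$
\omega^{-N}\phi_N=\mathrm i+\frac{b_-(1-sb_+)-b_+(1-sb_-)}{2\rho}=0.
$$

We specify the real-linear maps $\Phi_k,U_k$ on the basis $\{\mathrm i,1\}$. Let $\Phi_k(\mathrm i)=\phi_k$ and $U_k(\mathrm i)=\nu_k$. Let $\Phi_0(1)=1$ and $U_0(1)=-\operatorname{Re}\omega$, and let $\Phi_k(1)=0$, $U_k(1)=0$ for $k\ge1$. Then

$$
\Psi_k^\pm(\mathrm i)=\mathrm i\psi_k^\pm,\qquad \Psi_0^\pm(1)=\mathrm i(\operatorname{Im}\omega\mp\rho\operatorname{Re}\omega),\qquad\Psi^\pm_k(1)=0\quad(k\ge1).
$$

Take $\bar{\mathcal W}=\{x:|\operatorname{Re}x|\le\epsilon,\ |\operatorname{Im}x|\le1\}$. The Minkowski sum in (3) is a centered segment of the imaginary axis with half-length at most $\sum_k|\psi_k^\pm|+\epsilon(1+\rho)|\omega|$. This is less than one for small $\epsilon$. ∎

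**Theorem 1.**

*(a) For $\rho\ge20$, no static linear gain robustly stabilizes (5).*

*(b) For every $\rho$, a finite-dimensional LTI controller robustly exponentially stabilizes (5).*

*(c) Consider (6) with $\omega=e^{\mathrm i\pi/N}$, $N\ge2$. If $\rho<\cot(\pi/2N)$, then (3) is feasible with horizon $N$ and a rectangle $\bar{\mathcal W}$. Otherwise, no controller of any kind robustly stabilizes (6).*

*Proof.* Part (a) is the phenomenon found in [6]. Appendix A gives a short proof.

For (b), take $s=1/(1+\rho^2)$, so that $|1-sb_\pm|^2=\rho^2/(1+\rho^2)<1$. Let $\omega=1+\mathrm i\tau$ and $N=\lceil\pi/\tau\rceil$. As $\tau\to0$, we have $|\omega|^N\to1$, and the arguments of the points $\pm\omega^{-k}$ become dense in the circle. Hence $\mathcal R$ converges to the unit disc, and Lemmas 2 and 1 apply for small $\tau$.

In (c), $\mathcal R$ is the regular $2N$-gon, with interior angle $\pi-\pi/N$ at the vertex $1$. The points $1-sb_\pm$ are interior for small $s$ whenever $\arctan\rho<\pi/2-\pi/2N$. Lemma 2 gives the first claim.

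For the second claim, put $\ell(k)=\operatorname{Re}\big(e^{-\mathrm i(2k+1)\pi/2N}x(k)\big)$ and $\vartheta_k=(2k+3)\pi/2N$. Then

$$
\ell(k+1)=\ell(k)+\big(\cos\vartheta_k+\delta(k)\sin\vartheta_k\big)u(k).
$$

Since $|\cot\vartheta_k|\le\cot(\pi/2N)\le\rho$, the sequence $\delta(k)=-\cot\vartheta_k$ is admissible. It keeps $\ell$ constant for every input. ∎

**Remark 1.** The filter is essential in (c). Without it, $\Phi_{k+1}=\omega\Phi_k+U_k$. Then $\Phi_N=0$ forces $\sum_k|U_k(\mathrm i)|\ge1$. Applying (3) to a boundary point of $\bar{\mathcal W}$ on the imaginary axis gives $\rho\sum_k|U_k(\mathrm i)|<1$. Thus the unfiltered certificate requires $\rho<1$, for every horizon and every symmetric $\bar{\mathcal W}$.

## 4 Linear Periodic Tube Controller

Theorem 1 succeeds by representing the state redundantly inside the controller. We now develop this idea for general actuator uncertainty. Throughout this section $y=u$, so that

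$$
\dot x=Ax+B(t)u+w,\qquad B(t)\in\mathcal B:=\{B+\Delta:\Delta\in\mathcal D\}. \tag{7}
$$

The state will be represented by weights on the vertices of a polytope, as in vertex control [17]. These weights can be updated linearly if the parameter is measured [9]. Two observations make that measurement unnecessary. If the vertex inputs are applied one after another, each state increment can be attributed to a single vertex. If the polytope is simple, that increment determines the change of the weights through a fixed matrix.

### 4.1 Tube Design

Call a compact convex set $\mathcal K\subseteq\mathcal X$ *$\alpha$-contractive* if the following holds. Whenever $x\in\mathcal K$ and $p^\top x=h_{\mathcal K}(p)$, there is $u\in\mathcal U$ with

$$
p^\top(Ax+B'u)\le-\alpha\,p^\top x\qquad\text{for all }B'\in\mathcal B. \tag{8}
$$

The minimax step in the next lemma is due to Blanchini [18].

**Lemma 3.** *For $\alpha\ge0$, the closure $\mathcal K_\alpha$ of $\mathcal C_\alpha$ is $\alpha$-contractive. If $\alpha>0$ is achievable, then $0\in\operatorname{int}\mathcal K_\alpha$. In this case, for every $\varepsilon\in(0,1)$ there is $\alpha'>0$ such that $(1-\varepsilon)\mathcal K_0\oplus\varepsilon\mathcal K_\alpha$ is $\alpha'$-contractive.*

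*Proof.* A convex combination of policies is a policy. For fixed $B(\cdot)$, it produces the same combination of trajectories. Hence $\mathcal C_\alpha$ is a convex subset of $\mathcal X$. It contains $0$, and it contains a ball around $0$ if $\alpha$ is achievable.

Fix $x\in\mathcal C_\alpha$ and $B'\in\mathcal B$, and let $B(t)=B'$ on $[0,\tau)$. The remainder of the policy, multiplied by $e^{\alpha\tau}$, shows that $e^{\alpha\tau}x(\tau)\in\mathcal C_\alpha$. Moreover,

$$
e^{\alpha\tau}x(\tau)=x+\tau\big((A+\alpha I)x+B'\bar u\big)+O(\tau^2),
$$

where $\bar u\in\mathcal U$ is the mean input and the remainder is uniform in $x$. Therefore

$$
p^\top x+\tau\Big(p^\top(A+\alpha I)x+\min_{u\in\mathcal U}p^\top B'u\Big)\le h_{\mathcal K_\alpha}(p)+O(\tau^2).
$$

By continuity, this extends to $x\in\mathcal K_\alpha$. If $p^\top x=h_{\mathcal K_\alpha}(p)$, letting $\tau\to0$ shows that the bracket is nonpositive for every $B'$. The minimax theorem for the bilinear function $p^\top B'u$ on $\mathcal B\times\mathcal U$ yields (8).

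Finally, choose $\kappa$ with $\mathcal X\subseteq\kappa\mathcal K_\alpha$. A maximizer $x$ of $p$ over $(1-\varepsilon)\mathcal K_0\oplus\varepsilon\mathcal K_\alpha$ is a combination of maximizers over $\mathcal K_0$ and $\mathcal K_\alpha$. The same combination $u$ of their inputs satisfies

$$
p^\top(Ax+B'u)\le-\varepsilon\alpha\,h_{\mathcal K_\alpha}(p)\le-(\varepsilon\alpha/\kappa)\,p^\top x.
$$

So we may take $\alpha'=\varepsilon\alpha/\kappa$. ∎

**Lemma 4.** *Let $\mathcal K$ be $\alpha$-contractive with $0\in\operatorname{int}\mathcal K$. Let $0<\beta<\alpha$ and $\varepsilon\in(0,1)$. There is a simple polytope $\mathcal P$ with $(1-\varepsilon)\mathcal K\subseteq\mathcal P\subset\operatorname{int}\mathcal X$, with vertices $v_1,\dots,v_q$ and inputs $u_1,\dots,u_q\in\mathcal U$, such that*

$$
(A+\beta I)v_i+B'u_i\in\operatorname{int}\mathcal T_i\qquad\text{for all }i\text{ and all }B'\in\mathcal B. \tag{9}
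$$

*Here $\mathcal T_i$ is the tangent cone of $\mathcal P$ at $v_i$.*

*Proof.* Let $r_0\mathbb B\subseteq\mathcal K$ with $r_0>0$, and put $\mathcal K^r=\mathcal K\oplus r\mathbb B$. Each $z\in\partial\mathcal K^r$ has a unique outer unit normal $p(z)$, and $z-rp(z)$ maximizes $p(z)$ over $\mathcal K$. By (8), there is $u(z)\in\mathcal U$ with

$$
p(z)^\top\big((A+\beta I)z+B'u(z)\big)\le-(\alpha-\beta)r_0+r\|A+\beta I\|\qquad\text{for all }B'\in\mathcal B. \tag{10}
$$

Fix $r>0$ so small that the right-hand side is negative and $(1-\varepsilon)\mathcal K^r\subset\operatorname{int}\mathcal X$.

Take simple polytopes $\mathcal P_k\to\mathcal K^r$. We claim that, for large $k$, every vertex of $\mathcal P_k$ admits an input satisfying (9). Otherwise, along a subsequence, there are vertices $z_k$ that admit none, with $z_k\to z\in\partial\mathcal K^r$. In particular, $u(z)$ fails at $z_k$. So there are outer unit normals $p_k$ of $\mathcal P_k$ at $z_k$ and matrices $B_k\in\mathcal B$ with

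$$
p_k^\top\big((A+\beta I)z_k+B_ku(z)\big)\ge0.
$$

Every limit point of $p_k$ is a normal of $\mathcal K^r$ at $z$, and thus equals $p(z)$. Passing to a limit contradicts (10).

For large $k$ we also have $\mathcal K\subseteq\mathcal P_k$ and $(1-\varepsilon)\mathcal P_k\subset\operatorname{int}\mathcal X$. Scaling $\mathcal P_k$ and its inputs by $1-\varepsilon$ completes the proof. ∎

### 4.2 Controller Design

Let $V=[v_1\ \cdots\ v_q]$, and let $\mathcal N_i$ index the $n$ neighbors of $v_i$. Because $\mathcal P$ is simple, there is a unique matrix $L_i\in\mathbb R^{q\times n}$ with

$$
L_i(v_j-v_i)=\mathbf e_j-\mathbf e_i\qquad(j\in\mathcal N_i). \tag{11}
$$

It satisfies $VL_i=I$.

Divide time into periods of length $T$, and each period into $q$ slots of length $\tau=T/q$. Write $t_{k,i}=kT+i\tau$. Fix a bounded pulse shape $\varphi\ge0$ on $[0,1]$ with integral one. The choice $\varphi\equiv1$ gives a zero-order hold.

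The controller stores weights $\lambda(k)\in\mathbb R^q$. During slot $i$ of period $k$, it applies

$$
u(t)=q\,\varphi\Big(\frac{t-t_{k,i-1}}\tau\Big)\lambda_i(k)\,u_i,\qquad t\in[t_{k,i-1},t_{k,i}), \tag{12}
$$

and then records $\eta_i(k)=x(t_{k,i})-e^{A\tau}x(t_{k,i-1})$. At the end of the period, it sets

$$
\begin{aligned}
\lambda(k+1)={}&e^{-\beta T}\lambda(k)+\sum_{i=1}^qL_i\Big[\lambda_i(k)\big(e^{AT}-e^{-\beta T}I\big)v_i+e^{A(q-i)\tau}\eta_i(k)\Big]\\
&+L_1e^{AT}\big(x(kT)-V\lambda(k)\big).
\end{aligned} \tag{13}
$$

Equations (12) and (13) define a linear periodic sampled-data controller. Its state consists of $\lambda$ and the samples of the current period. It never estimates $B(t)$.

### 4.3 Theoretical Guarantees

**Theorem 2.** *Consider (7). Let $\alpha>0$ be achievable and $\varepsilon\in(0,1)$. Take either*

- *$\mathcal C=\mathcal C_\alpha$ and any $\beta\in(0,\alpha)$, or*
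- *$\mathcal C=\mathcal C_0$ and any sufficiently small $\beta>0$.*

*There are a simple polytope $\mathcal P\supseteq(1-\varepsilon)\mathcal C$, inputs $u_i\in\mathcal U$, and $T_0>0$ such that the following hold for all $T\in(0,T_0]$.*

*(i) The linear controller (12), (13) is $\beta$-stabilizing.*

*(ii) Let $w=0$ and $x(0)\in\mathcal P$. Choose $\lambda(0)\ge0$ with $\mathbf 1^\top\lambda(0)\le1$ and $V\lambda(0)=x(0)$. Then, for every measurable $B(\cdot)$, all $t\geq0$ and all $k\geq0$,*

$$
x(t)\in\mathcal X,\qquad\frac1T\int_{kT}^{(k+1)T}|u(s)|_{\mathcal U}\,ds\le1,\qquad u(t)\in q(\sup\varphi)\,\mathcal U .
$$

*Proof.* In the first case, apply Lemma 4 to $\mathcal K_\alpha$. In the second case, apply it to $(1-\varepsilon/2)\mathcal K_0\oplus(\varepsilon/2)\mathcal K_\alpha$, with tolerance $\varepsilon/2$ and with $\beta$ below the rate $\alpha'$ from Lemma 3. This fixes $\mathcal P$, $q$ and the $u_i$, independently of $T$.

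We first show that the weights represent the state. By the definition of $\eta_i$,

$$
x((k+1)T)=e^{AT}x(kT)+\sum_ie^{A(q-i)\tau}\eta_i(k).
$$

Multiplying (13) by $V$ and using $VL_i=I$ therefore gives $V\lambda(k+1)=x((k+1)T)$. Hence the last term of (13) vanishes for all $k\ge1$. Under the initialization in (ii), it also vanishes for $k=0$.

Next, we examine the bracket in (13). By (12) and variation of constants, it equals $\lambda_i(k)d_i(k)$ plus a term of norm at most $c\int_{t_{k,i-1}}^{t_{k,i}}\|w\|$, where

$$
d_i(k)=\big(e^{AT}-e^{-\beta T}I\big)v_i+q\int_{t_{k,i-1}}^{t_{k,i}}\varphi\Big(\frac{s-t_{k,i-1}}\tau\Big)e^{A((k+1)T-s)}B(s)u_i\,ds .
$$

Let $\bar B$ be the $\varphi$-weighted mean of $B(\cdot)$ over the slot. It lies in $\mathcal B$ by convexity. Since $q\tau=T$,

$$
d_i(k)=T\big((A+\beta I)v_i+\bar Bu_i+O(T)\big),
$$

uniformly in $k$ and $B(\cdot)$. By (9), the compact set $(A+\beta I)v_i+\mathcal Bu_i$ lies in the interior of $\mathcal T_i$. For all small $T$, we thus have

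$$
d_i(k)=\sum_{j\in\mathcal N_i}\pi_{ji}(v_j-v_i),\qquad\pi_{ji}\ge0,\qquad\sum_j\pi_{ji}=O(T)\le e^{-\beta T}.
$$

Let $\Pi_k$ be the matrix whose $i$-th column is

$$
e^{-\beta T}\mathbf e_i+L_id_i(k)=\Big(e^{-\beta T}-\sum_j\pi_{ji}\Big)\mathbf e_i+\sum_j\pi_{ji}\mathbf e_j,
$$

where we used (11). This matrix is nonnegative and its columns sum to $e^{-\beta T}$. The update (13) becomes

$$
\lambda(k+1)=\Pi_k\lambda(k)+\tilde w(k)+L_1e^{AT}\big(x(kT)-V\lambda(k)\big), \tag{14}
$$

with $\|\tilde w(k)\|_1\le c\int_{kT}^{(k+1)T}\|w\|$.

The induced $\ell_1$ norm of $\Pi_k$ is $e^{-\beta T}$. Iterating (14) therefore gives the bound (2) for $\lambda(k)$ at $t=kT$, and hence for $x(kT)$. Within a period, $\|u\|\le c\|\lambda(k)\|_1$ and

$$
\|x(t)-x(kT)\|\le cT\big(\|x(kT)\|+\|\lambda(k)\|_1\big)+c\int_{kT}^t\|w\|, \tag{15}
$$

with $c$ independent of $T\le1$. This proves (i).

In the setting of (ii), equation (14) reduces to $\lambda(k+1)=\Pi_k\lambda(k)$. Thus $\lambda(k)\ge0$ and $\mathbf 1^\top\lambda(k)\le1$ for all $k$, which gives $x(kT)\in\mathcal P$. Since $\mathcal P$ is a compact subset of $\operatorname{int}\mathcal X$, inequality (15) gives $x(t)\in\mathcal X$ for small $T$. Finally, the integral of $|u|_{\mathcal U}$ over slot $i$ is at most $T\lambda_i(k)$. Summing over $i$ gives the mean bound, and the pointwise bound follows from (12). ∎

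Up to the factor $e^{-\beta T}$, the undisturbed closed loop is a Markov chain on the edge graph of $\mathcal P$. The uncertainty chooses the transition probabilities, but it cannot increase the total mass.

**Remark 2.** For a given $x(0)$, the input in (ii) is affine in the past state samples. It thus belongs to the policy class of [3, 4]. The weights resemble those that fuse stored tubes in [1, Section 5], but they require optimization only at initialization. An MPC may replace $\lambda(k)$ at any period boundary by another nonnegative vector with the same $V\lambda$ and no larger sum. For $w=0$, this preserves (ii) and the decay rate.

**Remark 3.** The input constraint in (ii) holds on average. Its peak violation is bounded independently of $T$. For a zero-order hold, $u(t)\in\mathcal U$ is guaranteed pointwise on the smaller set $\mathcal P/q$. We make no optimality claim for pointwise input constraints, or for constraint satisfaction under persistent additive disturbances.

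## 5 Uncertainty in the State Matrix

The construction above needs to route the signal $y$ through the uncertainty one vertex at a time. This remains possible if the input can make $y$ follow a prescribed reference.

**Assumption 1.** The rational matrix $C(sI-A)^{-1}B+D$ has full row rank.

Actuator uncertainty satisfies this assumption. So does every uncertainty that reads one scalar signal with nonzero transfer function from $u$, for example one uncertain entry or column of $A$. The assumption holds for generic $(A,B,C,D)$ whenever $\dim y\le m$. It imposes no minimum-phase or matching condition.

We use the canonical form of Morse [19], extended to $D\neq0$ in [20]. By state feedback, output injection, and changes of state, input and output coordinates, every $(A,B,C,D)$ becomes a direct sum of three systems:

- a system without outputs;
- an observable system without inputs;
- a collection of integrator chains of lengths $r_j\ge0$, each with one input and one output.

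These transformations preserve the rank of the transfer matrix. Under Assumption 1, the second summand is therefore absent.

Output injection only translates $\mathcal D$. The other transformations preserve achievable rates and the existence of linear $\beta$-stabilizing controllers. We may thus assume that (1) has the form

$$
\begin{aligned}
\dot z&=A_zz+B_zu_z+\Delta_z(t)y+w_z,\\
\dot\xi_{j,l}&=\xi_{j,l+1}+\Delta_{j,l}(t)y+w_{j,l},\qquad l=1,\dots,r_j,
\end{aligned} \tag{16}
$$

where $y_j=\xi_{j,1}$ and $\xi_{j,r_j+1}$ denotes the input of chain $j$. For $r_j=0$, the output equals that input. The uncertainty still ranges over a compact convex set.

**Theorem 3.** *Let Assumption 1 hold, and let $\alpha$ be achievable for (1). For every $\beta\in(0,\alpha)$, there is a finite-dimensional linear periodic $\beta$-stabilizing controller that uses continuous state measurements.*

*Proof.* Regard the first line of (16) as a reduced plant with input $(u_z,y)$. It has the form (7). The rate $\alpha$ is achievable for it, as follows. For each value of $\Delta_z$, fix a completion $\Delta\in\mathcal D$. Run a policy of the full plant with $\xi(0)=0$, and use the signals $(u_z,y)$ that it produces.

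Choose $\beta'\in(\beta,\alpha)$. Apply Theorem 2(i) to the reduced plant, with rate $\beta'$ and a smooth pulse $\varphi$ of compact support in $(0,1)$. Denote the output of this controller by $(u_z,\bar y)$. If $z$ is absent, take $\bar y=0$. The reference $\bar y$ is smooth, and each of its derivatives is a known linear function of $\lambda(k)$ with bounded periodic coefficients.

We track $\bar y$ by a standard high-gain design. For $\kappa\ge1$, put

$$
e_{j,l}=\kappa^{1-l}\big(\xi_{j,l}-\bar y_j^{(l-1)}\big),\qquad\xi_{j,r_j+1}=\bar y_j^{(r_j)}-\kappa^{r_j}\sum_{l=1}^{r_j}a_{j,l}e_{j,l},
$$

where each polynomial $s^{r_j}+\sum_la_{j,l}s^{l-1}$ is Hurwitz. Stacking the errors gives

$$
\dot e=\kappa He+S_\kappa\big(\Delta_\xi(t)y+w_\xi\big),\qquad y=\bar y+Ee. \tag{17}
$$

Here $H$ is a fixed Hurwitz matrix, $S_\kappa=\operatorname{diag}(\kappa^{1-l})$ has norm at most one, and $E$ selects the entries $e_{j,1}$.

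Define $\chi=(z,u_z,\bar y,\zeta)$ and

$$
\|f\|_t=\sup_{s\le t}e^{\beta s}\|f(s)\|,\qquad J_t=\|x(0)\|+\|\zeta(0)\|+\int_0^te^{\beta s}\|w(s)\|\,ds.
$$

The reduced loop is driven by the disturbance $\Delta_zEe+w_z$. Since it satisfies (2) with rate $\beta'>\beta$,

$$
\|\chi\|_t\le cJ_t+c\|e\|_t.
$$

We also have $\|e(0)\|\le\|\xi(0)\|$, because $\bar y$ vanishes near $t=0$. For large $\kappa$, variation of constants in (17) gives

$$
\|e\|_t\le cJ_t+\frac c\kappa\big(\|\chi\|_t+\|e\|_t\big).
$$

The constants in both inequalities are independent of $\kappa$ and $t$. For sufficiently large $\kappa$, they imply $\|\chi\|_t+\|e\|_t\le cJ_t$. The remaining states and inputs are linear in $(e,\lambda)$ with bounded coefficients, so (2) follows. ∎

Assumption 1 does not involve $\mathcal D$. Under it, linear periodic and nonlinear controllers therefore have the same robust exponential stabilizability margin, for every scaling of the uncertainty set.

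## 6 Counterexamples

### 6.1 Time-Invariant Controllers

In view of Theorem 1, one might hope that LTI controllers always suffice for actuator uncertainty. They do not. Consider

$$
\dot x=B(\theta)u,\qquad B(\theta)=\begin{bmatrix}\theta_1&-\theta_2&0\\0&\theta_2&-\theta_3\end{bmatrix},\qquad\theta_1+\theta_2+\theta_3=3,\quad\theta_i\le2. \tag{18}
$$

**Theorem 4.** *For every $\beta>0$, the plant (18) with time-varying $\theta$ admits a linear periodic $\beta$-stabilizing controller. No finite-dimensional LTI controller stabilizes it, even for all constant $\theta$.*

*Proof.* Up to signs, the maximal minors of $B(\theta)$ form the vector $g(\theta)=(\theta_2\theta_3,\theta_1\theta_3,\theta_1\theta_2)$. At most one $\theta_i$ can vanish, so $B(\theta)$ has full row rank on the compact parameter triangle. Its pseudoinverse is therefore bounded there, and the policy $u=-\alpha B(\theta)^\dagger x$ achieves any rate $\alpha$. Theorem 2 gives the first claim.

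Suppose that $\dot\zeta=B_cx+A_c\zeta$, $u=D_cx+C_c\zeta$ stabilizes every constant $\theta$. Then every closed-loop matrix is nonsingular. Hence $[B_c\ A_c]$ has full row rank and a two-dimensional kernel. Let the columns of $Z$ span this kernel, and put $K=[D_c\ C_c]Z$. Nonsingularity requires $\det(B(\theta)K)\ne0$ for all $\theta$.

By the Cauchy–Binet formula, this determinant is a fixed linear function of $g(\theta)$. The vertices of the triangle are the permutations of $(-1,2,2)$. There $g$ takes the values $(4,-2,-2)$, $(-2,4,-2)$ and $(-2,-2,4)$, which sum to zero. The determinant thus cannot have a constant strict sign. Since the triangle is connected, it vanishes somewhere, a contradiction. ∎

### 6.2 Plants without Right Invertibility

The second example builds on the fact that nonlinear selections can have smaller peak norm than linear ones, which Stoorvogel [21] used for disturbance rejection. We turn this into an obstruction to stability.

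Let $x$ range over the plane $\{x\in\mathbb R^3:\mathbf 1^\top x=0\}$, with norm $|x|_*=\frac12(\max_lx_l-\min_lx_l)$. Put $Q=I-\frac13\mathbf 1\mathbf 1^\top$ and $g_j=2Q\mathbf e_j$, so that $|g_j|_*=1$ and $g_1+g_2+g_3=0$. With $u,r_1,r_2\in\mathbb R^3$ and $r=(r_1,r_2)$, consider

$$
\dot x=ax+Qu+\gamma\,\Theta(t)r,\qquad\dot r_i=-\epsilon r_i+\theta_i(t)(u-r_i),\quad i=1,2. \tag{19}
$$

The constants are $a=0.1$, $\epsilon=0.005$ and $\gamma=0.9$. The uncertainty is $\theta_i\in[0,1]$ and

$$
\Theta\in\operatorname{co}\{\pm g_j\mathbf e_l^\top:1\le j\le3,\ 1\le l\le6\}.
$$

This is a polytopic plant of the form (1), with eight states and three inputs. The uncertainty can record the input in one register $r_i$ while the other register disturbs $x$.

We call an affine controller *well posed* if, for all admissible uncertainties and bounded $w$, the closed loop has a unique solution on $[0,\infty)$ that depends causally on these signals. The controller may be time-varying and of infinite order.

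**Theorem 5.** *A static piecewise linear feedback robustly exponentially stabilizes (19). In contrast, if $r(0)\ne0$ and $w=0$, no well-posed causal affine controller keeps the state bounded uniformly over the admissible uncertainties.*

*Proof.* Let $m(x)=\frac12(\max_lx_l+\min_lx_l)$ and $u=-2(x-m(x)\mathbf 1)$. Then $Qu=-2x$ and $\|u\|_\infty=2|x|_*$. Put $W=\max(2|x|_*,\|r\|_\infty)$, and note that $|\Theta r|_*\le W$.

If $2|x|_*=W$, its derivative is at most $(a-2+2\gamma)W=-0.1W$. If an entry of $r$ has modulus $W$, that modulus has derivative at most $-\epsilon W$, because $\|u\|_\infty\le W$. Thus $\dot W\le-\epsilon W$ almost everywhere, which proves the first claim.

Now suppose that an affine controller keeps all trajectories from the given initial state uniformly bounded. Take a trajectory and a time at which $\|r\|_\infty=R>0$. Shift this time to zero. By symmetry, we may assume that $\|r_1(0)\|_\infty=R$.

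From now on, set $\theta_1=0$ and $\theta_2=1$. Then $r_1(t)=e^{-\epsilon t}r_1(0)$, whatever the controller does. Constant admissible choices of $\Theta$ therefore produce each of the six signals

$$
\gamma\Theta r(t)=\pm\gamma Rg_je^{-\epsilon t},\qquad j=1,2,3.
$$

These six continuations solve one affine closed loop, namely the one with $\Theta=0$ for $t\geq0$, under six different additive disturbances.

Let $x^j,u^j,r^j$ be half the difference between the $+$ and $-$ continuations of $x,u,r_2$. These signals start at zero and depend linearly on $g_j$, so $r^1+r^2+r^3=0$. They satisfy

$$
\dot x^j=ax^j+Qu^j+\gamma Rg_je^{-\epsilon t},\qquad\dot r^j=-(1+\epsilon)r^j+u^j .
$$

Eliminating $u^j$ gives

$$
\frac d{dt}(x^j-Qr^j)=a(x^j-Qr^j)+(1+a+\epsilon)Qr^j+\gamma Rg_je^{-\epsilon t}.
$$

Multiply by $e^{-at}$ and integrate over $[0,\infty)$. Since $x^j$ and $r^j$ are bounded, the weighted means $m_j=a\int_0^\infty e^{-at}r^j(t)\,dt$ satisfy

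$$
Qm_j=-\mu Rg_j,\qquad\mu=\frac{\gamma a}{(a+\epsilon)(1+a+\epsilon)}>0.775.
$$

Hence $m_j=-\mu R(2\mathbf e_j+c_j\mathbf 1)$ for scalars $c_j$. From $\sum_jm_j=0$ we get $\sum_jc_j=-2$, so some $c_j$ is at least $-2/3$. For this $j$,

$$
\|m_j\|_\infty\ge\tfrac43\mu R>1.03R.
$$

Therefore $\|r^j(t)\|_\infty>1.03R$ at some time, and one of the two continuations has $\|r(t)\|_\infty>1.03R$. Repeating the argument from that time produces arbitrarily large states, a contradiction. ∎

## 7 Conclusions

For continuous-time plants with time-varying convex uncertainty in the input matrix, the advantage of nonlinear over linear feedback in robust stabilization is an advantage over time-invariant linear feedback only. Linear periodic controllers approach the optimal decay rate, and the same holds for uncertain state matrices under right invertibility. For stabilizable plants with actuator uncertainty and no additive disturbance, affine policies also approach the maximal invariant set under state and mean input constraints. Without right invertibility, nonlinear feedback can be indispensable. For the oscillator, the terminal condition of filter-based SLTMPC already yields the required linear controller. Bounding the necessary controller order and characterizing when this terminal condition is exact remain open.

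## A Static Gains for the Oscillator

We prove Theorem 1(a). Let $u=-\kappa\operatorname{Re}x+k\operatorname{Im}x$ and $\rho\ge20$. For constant $\delta$, the closed-loop matrix has trace $-\kappa+\delta k$ and determinant $1-k-\delta\kappa$. Stability at $\delta=\pm\rho$ requires $\rho|k|<\kappa$ and $\rho\kappa<1-k$. Hence

$$
0<\kappa<\frac{\rho}{\rho^2-1}\le\frac{20}{399},\qquad|k|<\frac\kappa{20}.
$$

Write $x=re^{\mathrm i\phi}$ and choose $\delta=-4\operatorname{sign}(\sin2\phi)$. Then $|\dot\phi-1|\le\sqrt{17}\,|u|/r<0.21$. So $\phi$ increases, and $\delta$ is a piecewise constant admissible signal. Moreover,

$$
\frac d{dt}\log r=(\cos\phi+\delta\sin\phi)(-\kappa\cos\phi+k\sin\phi)\ge\kappa\Big(4|\sin\phi\cos\phi|-\cos^2\phi-\frac{\sqrt{17}}{20}\Big).
$$

Over each half-turn, $\log r$ therefore increases by at least

$$
\kappa\left(\frac4{1.21}-\frac{\pi/2+\pi\sqrt{17}/20}{0.79}\right)>0.4\kappa .
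$$

The trajectory is unbounded. ∎
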